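# Order-optimal regularization in data-driven learning of Koopman operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the approximation of the Koopman operator of a stochastic differential equation from $m$ independent pairs of states. The error is measured in the operator norm from a reproducing kernel Hilbert space into $L_2$. For the general regularization scheme, Pereverzyev and Solodky obtained the order $m^{-1/4}$. The theory of kernel regression gives $m^{-s/(2s+d)}$ for $C^s$ coefficients in dimension $d$. We show that neither order is optimal. For $d\ge2$, integer $s\ge3$ and sufficiently smooth observables, a version of the scheme with kernels selected from the data attains the exponent $\min\{s/(2s+d-1),\,(s+1)/(2s+d+2)\}$, with an arbitrarily small loss if $s=d-1$. No method has a larger exponent. Neither ellipticity nor Koopman invariance of the space is assumed.

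Key words: Koopman operator, general regularization scheme, reproducing kernel Hilbert space, degenerate diffusion, minimax rate.

## 1 Introduction

The Koopman operator $K^t$ assigns to an observable its expected value after time $t$. Kernel methods approximate its restriction to a reproducing kernel Hilbert space (RKHS) $H$ by a regularized inversion of an empirical covariance operator, see [7, 9, 14]. Pereverzyev and Solodky [13, Theorem 4.1] analyzed a general regularization scheme for a stochastic differential equation (SDE) and obtained the accuracy $m^{-1/4}\log^{3/4}(2/\delta)$ with probability $1-\delta$. Their proof uses the invariance $K^tH\subset H$, which can be restrictive [1].

Sharper bounds follow from source conditions and eigenvalue decay [9, 11, 12]. For Sobolev smoothness $s$ in dimension $d$ they have the order $m^{-s/(2s+d)}$, which is optimal for general conditional expectation operators [11]. As far as we know, no better order is available for SDEs with $C^s$ coefficients and possibly degenerate noise. Results specific to diffusions, such as [5], rely on ellipticity.

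We show that for such SDEs the optimal exponent is

$$
\varkappa=\min\Big\{\frac{s}{2s+d-1},\ \frac{s+1}{2s+d+2}\Big\}>\frac{s}{2s+d}. \tag{1.1}
$$

Compared with regression, one gains a dimension or a derivative, whichever is worth less. The reason is that, for smooth $\psi$, both $K^t\psi$ and its image under the generator belong to $C^s$. Where the process moves, this reduces the effective dimension of the problem. Where it is almost at rest, the data contain little noise. The generator is unknown, but a coarse approximation of it suffices.

That a known differential operator can reduce the effective dimension is the idea of physics-informed kernel regression [2, 3], and the dimension $d-1$ appears in [2] for operators with constant coefficients. The denominator $2s+d+2$ occurs in lower bounds for estimating the vector field of an ordinary differential equation [16].

Section 2 introduces the setting and proves an occupation time estimate. In Section 3 we construct the kernels and the approximation. Section 4 contains the accuracy bound (Theorem 4.1), the matching lower bound (Theorem 4.2) and a comparison with earlier results.

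## 2 Definitions, notation and concepts

Let $\mathcal X=\mathbb R^d/\mathbb Z^d$, $d\ge2$. Bounded subsets of $\mathbb R^d$ are treated in Remark 4.3. Let $\mu$ be any Borel probability measure on $\mathcal X$, and let $L_{2,\mu}$ be the corresponding space of square-integrable functions. For $\theta=(b,\sigma)$, with $b:\mathcal X\to\mathbb R^d$ and $\sigma:\mathcal X\to\mathbb R^{d\times d}$, consider

$$
dX_r=b(X_r)\,dr+\sigma(X_r)\,dW_r,\qquad X_0=x .
$$

The Koopman operators and their generator are

$$
K^r_\theta\psi(x)=\mathbb E[\psi(X_r)\mid X_0=x],\qquad L_\theta=b\cdot\nabla+\tfrac12\operatorname{tr}(\sigma\sigma^T\nabla^2).
$$

The index $\theta$ is dropped when it is clear. We fix $t>0$, $B>0$ and an integer $s\ge3$. The $C^s$-norm is the largest uniform norm of a derivative of order at most $s$.

**Assumption 2.1.** *The unknown pair $\theta$ belongs to the set $\Theta$ of all pairs whose entries have $C^s$-norm at most $B$.*

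Let $e_\kappa$, $\kappa\in\mathbb Z^d$, be the real orthonormal trigonometric basis, and put $\langle\kappa\rangle=1+|\kappa|$. The norm of $\psi=\sum\psi_\kappa e_\kappa$ in the Sobolev space $W_2^r$ is $(\sum\langle\kappa\rangle^{2r}\psi_\kappa^2)^{1/2}$.

**Assumption 2.2.** *The RKHS $H$ is continuously embedded in $W_2^{d+1}$.*

**Assumption 2.3.** *The pairs $(x_i,y_i)$, $i=0,\dots,m-1$, are independent. The point $x_i$ has law $\mu$, and given $x_i$, the point $y_i$ is distributed as $X_t$ with $X_0=x_i$.*

Put $p=(d-1)/s$ if $s<d-1$, and $p=d/(s+1)$ if $s>d-1$. In both cases $1/(2+p)=\varkappa$. If $s=d-1$, then $\varkappa=1/3$, and we fix any $p\in(1,2)$. In all cases $p\ge\max\{(d-1)/s,\,d/(s+1)\}$ and

$$
\frac{s}{d-1}<\frac2p,\qquad \frac{2d}{s^2}\le p,\qquad a:=\frac{2(s+1)p}{2+p}<d. \tag{2.1}
$$

The first inequality uses $d\ge2$, and the second uses $s^2\ge2(s+1)$. The third is immediate for $s\ge d-1$, while for $s<d-1$ we have $p>1$ and $a\le\frac89(d-1)$. We fix $q,q'$ with

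$$
\frac{s}{d-1}<q<q'<\frac2p .
$$

The letters $\gamma$ and $c$ denote positive constants that may change from line to line. They depend only on the fixed parameters, on $H$ and on the constants in (3.1) below. In particular, they do not depend on $\theta,\mu,m,\delta,\alpha$.

We use two classical facts, which require no ellipticity [10, Ch. 2, §§8–9]. First, $K^r$ preserves $C^j$ for $j\le s$, with norm at most $\gamma e^{\gamma r}$. Second, for $\psi\in C^2$ one has $\partial_rK^r\psi=LK^r\psi=K^rL\psi$. Consequently, $u=K^t\psi-\psi$ satisfies

$$
\|u\|_{C^s}+\|Lu\|_{C^s}\le\gamma\|\psi\|_{C^{s+2}}. \tag{2.2}
$$

The normalized resolvents $R_M=M\int_0^\infty e^{-Mr}K^r\,dr$ are Markov operators, and

$$
R_ML\phi=M(R_M\phi-\phi),\qquad \phi\in C^2. \tag{2.3}
$$

We measure the local speed of the process by

$$
\ell=\ell_\theta=c_0\big(|b|^2+|\sigma|^2\big)^{1/2},
$$

where $|\sigma|$ is the Frobenius norm and $c_0=B^{-1}(d+d^2)^{-1/2}$, so that $\ell\le1$.

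**Proposition 2.1.** *There is a constant $\lambda\ge1$ such that for all $\theta\in\Theta$ and $M\ge\lambda$*

$$
\|R_M\|_{C^s\to C^s}\le\gamma,\qquad R_M\ell^{-2q}\le2\ell^{-2q}, \tag{2.4}
$$

*where $0^{-2q}=\infty$. Moreover,*

$$
\mathbb E\big[|\psi(X_t)-\psi(x)|^2\mid X_0=x\big]\le\gamma\,\ell(x)^2\|\psi\|_{C^1}^2. \tag{2.5}
$$

*Proof.* The first bound follows from the growth bound for $K^r$.

Since $|\nabla\ell^2|\le\gamma\ell$ and $|\nabla^2\ell^2|\le\gamma$, we have $|L\ell^2|+|\sigma^T\nabla\ell^2|\le\gamma\ell^2$. Hence $f=(\ell^2+\eta)^{-q}$ satisfies $Lf\le\gamma f$ uniformly in $\eta>0$, and $K^rf\le e^{\gamma r}f$. Integrating in $r$ and letting $\eta\downarrow0$ gives the second bound.

Finally, lift $X$ to $\mathbb R^d$. Then $\ell(X_r)\le\ell(x)+\gamma|X_r-x|$, so Itô's isometry and Gronwall's lemma give $\mathbb E|X_t-x|^2\le\gamma\ell(x)^2$. □

The next estimate says that a moving process spends little time in a small ball, whatever the proportion of drift to noise.

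**Proposition 2.2.** *Let $E$ be the closed ball with center $z$ and radius $h$. For all $\theta\in\Theta$ and $M\ge1$,*

$$
\|R_M1_E\|_\infty\le\gamma Mh/\ell(z).
$$

*Proof.* Take $z=0$ and write $b(0)=\beta e$, with $|e|=1$ and $\beta\ge0$. Put $\eta=|\sigma(0)|$ and $\rho=\max\{\beta,\eta\}$. The claim is trivial unless $h\le\min\{\rho,1/4\}$, which we assume. For $|x|\le1/3$ define

$$
r=h+\frac{24\eta^2}{\rho},\quad w=(h^2+|x|^2)^{1/2},\quad N=r+w,\quad \phi_1=\frac{e\cdot x}{N},\quad \phi_2=-\frac rN .
$$

We have $|\nabla w|\le1$ and $h^2w^{-3}I\preceq\nabla^2w\preceq w^{-1}I$. Differentiation gives

$$
e\cdot\nabla\phi_1\ge\frac r{N^2},\qquad |\nabla\phi_1|\le\frac2N,\qquad \|\nabla^2\phi_1\|\le\frac5{N^2},
$$

$$
|\nabla\phi_2|\le\frac r{N^2},\qquad \nabla^2\phi_2\succeq\Big(\frac{rh^2}{N^2w^3}-\frac2{N^2}\Big)I .
$$

Also $|b(x)-\beta e|\le\gamma|x|$, $|\sigma(x)|^2\le2\eta^2+\gamma|x|^2$ and $|x|\le N$. For $\phi=2\phi_1+\phi_2$ it follows that

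$$
L\phi\ge\frac{\beta r-12\eta^2}{N^2}+\frac{rh^2|\sigma(x)|^2}{2N^2w^3}-\gamma .
$$

If $\beta\ge\eta$, then $12\eta^2\le\beta r/2$. Otherwise $12\eta^2\le N^2$. In both cases the first numerator may be replaced by $\beta r/2$ after increasing $\gamma$. In particular, $L\phi\ge-\gamma$.

On $E$ we have $N\le3r$, $w\le\sqrt2h$ and $|\sigma(x)|^2\ge\eta^2/2-\gamma h^2$. Since $h\le r$ and $\rho r\le25(\beta h+\eta^2)$, we obtain there

$$
L\phi\ge c\,\frac{\beta h+\eta^2}{rh}-\gamma\ge c\,\frac\rho h-\gamma .
$$

Note that $|\phi|\le2$ and that the first two derivatives of $\phi$ are bounded by $\gamma$ for $|x|\ge1/4$. Multiply $\phi$ by a fixed smooth cut-off that equals one on $|x|\le1/4$ and is supported in $|x|<1/3$. The resulting function on $\mathcal X$ satisfies $L\phi\ge c\rho h^{-1}1_E-\gamma$. Now (2.3) gives $c\rho h^{-1}R_M1_E\le\gamma M$. □

## 3 General regularization scheme

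As in [13], a regularization method is a family of Borel functions $g_\alpha$, $\alpha>0$. We require that for all $\tau>0$

$$
|g_\alpha(\tau)|\le\frac{\gamma_0}\alpha,\qquad \tau|g_\alpha(\tau)|\le\tilde\gamma,\qquad \sqrt\tau\,|1-\tau g_\alpha(\tau)|\le\gamma_{1/2}\sqrt\alpha . \tag{3.1}
$$

Tikhonov regularization, its iterated versions and spectral cut-off satisfy (3.1). We shall apply $g_\alpha$ with kernels adapted to the dynamics.

Call a bounded Borel map $F$ from $\mathcal X$ to a Euclidean space *of type $(D,\alpha)$* if $F=(F',F'')$, where $F'$ has at most $D$ components and $|F''|^2\le D\alpha$ everywhere. For a matrix $G\succeq0$, let $\mathcal N_\alpha(G)$ be the function $\min\{1,\tau/\alpha\}$ applied to $G$.

If $F$ is of type $(D,\alpha)$ and $G=n^{-1}(F(z_i)\cdot F(z_j))_{i,j}$ is built from at most $n$ points, then

$$
\operatorname{tr}\mathcal N_\alpha(G)\le2D. \tag{3.2}
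$$

Indeed, $G$ is the sum of two positive semidefinite matrices, one of rank at most $D$ and one of trace at most $D\alpha$. So (3.2) follows from Weyl's eigenvalue inequality.

**Proposition 3.1.** *For $\theta\in\Theta$ and $0<\varepsilon\le1$ there is a map $F_\varepsilon$ of type $(\gamma\varepsilon^{-p},\varepsilon^2)$ with the following property. Whenever $\|f\|_{C^s}\le1$, there is a vector $w$ such that*

$$
|w|\le\gamma,\qquad \|\ell^qR_\lambda f-w\cdot F_\varepsilon\|_\infty\le\gamma\varepsilon .
$$

*Proof.* For bounded Borel functions put $\|v\|_*=\sup\ell^q|v|$. By (2.4) and the Cauchy–Schwarz inequality, $\|R_Mv\|_*\le\sqrt2\|v\|_*$ for $M\ge\lambda$.

*Step 1: interpolation.* Let $D_j=\{2^{-j-1}<\ell\le2^{-j}\}$, $j\ge0$, and let $h>0$. For each $j$ with $h2^{jq/s}\le1$, cut $D_j$ into at most $\gamma(h2^{jq/s})^{-d}$ cells by a grid of cubes of side at most $h2^{jq/s}$.

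On each nonempty cell consider the restrictions of the polynomials of degree less than $s$. Choose interpolation nodes $z$ in the cell for which the interpolation determinant has at least half of its supremal modulus. By Cramer's rule, the Lagrange functions $\phi_z$ are bounded by 2 on the cell. Extend them by zero and set $\Pi_hv=\sum_zv(z)\phi_z$.

On the omitted sets $D_j$ we have $\ell^q\le h^s$. On the others we use Taylor's formula. This gives

$$
\|v-\Pi_hv\|_*\le\gamma h^s\|v\|_{C^s}. \tag{3.3}
$$

*Step 2: an approximate fixed point equation.* Put $R^{(i)}=R_{2^i\lambda}$, $Q_0=I$ and $Q_i=\frac12(I-R^{(i-1)})$ for $i\ge1$. The resolvent identity yields

$$
R^{(i)}-R^{(i-1)}=R^{(i)}Q_i,\qquad (I-R_M)R_\lambda=\frac\lambda MR_M(I-R_\lambda).
$$

Hence $u=R_\lambda f$ satisfies $\|Q_iu\|_{C^s}\le\gamma2^{-i}$ and $u=\sum_{i\ge0}R^{(i)}Q_iu$.

Let $i_*=0$ if $s<d-1$, and $i_*=(s+1)^{-1}\log_2(1/\varepsilon)$ otherwise. Define

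$$
h_i^s=\frac{2^i\varepsilon}{(1+|i-i_*|)^2},\qquad T=\sum_{i\ge0}R^{(i)}\Pi_{h_i}Q_i .
$$

The sum is finite because $\Pi_h=0$ for $h>1$. By (3.3),

$$
\|u-Tu\|_*\le\gamma\varepsilon. \tag{3.4}
$$

*Step 3: the size of $T$.* Let $n_i=\min\{h_i^{-d},2^ih_i^{1-d}\}$. Up to the factor $(1+|i-i_*|)^{2d/s}$, this number is at most $\varepsilon^{-p}2^{-i(p-1)}$ if $s<d-1$, and at most

$$
\varepsilon^{-d/(s+1)}\min\big\{2^{-(i-i_*)d/s},\ 2^{(i-i_*)(1-(d-1)/s)}\big\}
$$

otherwise. For $s\neq d-1$ these bounds decay geometrically in $|i-i_*|$, so $\sum_i\sqrt{n_i}\le\gamma\varepsilon^{-p/2}$. For $s=d-1$ the sum is at most $\gamma\varepsilon^{-1/2}$ times a power of $1+i_*$, and the same bound holds because $p>1$.

Put $h_{ij}=h_i2^{jq/s}$ and $\nu_{ij}^2=h_{ij}^{-d}\min\{1,2^{i+j}h_{ij}\}$. Since $q(d-1)/s>1$, we have $\nu_{ij}\le2^{-cj}\sqrt{n_i}$. Thus

$$
\sum_{i,j}\nu_{ij}\le\gamma\varepsilon^{-p/2}. \tag{3.5}
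$$

Let $Z_{ij}$ be the set of nodes of $\Pi_{h_i}$ in $D_j$. It has at most $\gamma h_{ij}^{-d}$ elements, and we regard nodes with different $i$ as different. Then $Tv=\sum_z(\Lambda_zv)u_z$, where for $z\in Z_{ij}$

$$
u_z=2^{jq}R^{(i)}\phi_z,\qquad \Lambda_zv=2^{-jq}(Q_iv)(z),\qquad |\Lambda_zv|\le\gamma\|v\|_* .
$$

Let $E$ run over the cells of $\Pi_{h_i}$ in $D_j$. Since $2^{2jq}1_{D_j}\le\ell^{-2q}$, Proposition 2.2 and (2.4) give, at every point,

$$
\ell^{2q}\sum_{z\in Z_{ij}}u_z^2\le\gamma\Big(\max_ER^{(i)}1_E\Big)\,\ell^{2q}R^{(i)}\big(2^{2jq}1_{D_j}\big)\le\gamma h_{ij}^d\nu_{ij}^2 .
$$

Set $\pi_z=\varepsilon^{p/2}h_{ij}^d\nu_{ij}$, $U=(\pi_z^{-1/2}u_z)_z$ and $Jv=(\pi_z^{1/2}\Lambda_zv)_z$. Then $Tv=Jv\cdot U$, and (3.5) implies

$$
\sum_z\pi_z\le\gamma,\qquad |Jv|\le\gamma\|v\|_*,\qquad |\ell^qU|^2\le\gamma\varepsilon^{-p}. \tag{3.6}
$$

*Step 4: splitting.* We use the factorization argument familiar from the theory of 2-summing operators [15]. Define a matrix $\Gamma$ by $\Gamma\xi=J(\xi\cdot U)$. By (3.6), its row $z$ has squared norm at most $\gamma\pi_z\varepsilon^{-p}$. Hence $\|\Gamma\|_{HS}^2\le\gamma\varepsilon^{-p}$.

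Let $P$ be the spectral projection of $(I-\Gamma)^T(I-\Gamma)$ for $[0,1/4)$. Every unit vector $\xi$ in its range has $|\Gamma\xi|\ge1/2$, so $\operatorname{rank}P\le4\|\Gamma\|_{HS}^2$. Writing the first component in an orthonormal basis of the range of $P$, we see that

$$
F_\varepsilon=\big(\ell^qPU,\ \varepsilon\ell^q(I-P)U\big)
$$

has the required type. By (3.4),

$$
|(I-P)Ju|\le2|(I-\Gamma)Ju|=2|J(u-Tu)|\le\gamma\varepsilon .
$$

Therefore $w=(PJu,\ \varepsilon^{-1}(I-P)Ju)$ satisfies $|w|\le\gamma$ and $w\cdot F_\varepsilon=\ell^qTu$. Another use of (3.4) completes the proof. □

We now construct one kernel that serves all equations near a given one.

**Proposition 3.2.** *For $\vartheta\in\Theta$ and $0<\alpha\le1$ there is a kernel $k_{\vartheta,\alpha}(x,x')=\Phi(x)\cdot\Phi(x')$, with $\Phi$ a bounded Borel map into a Euclidean space, such that the following holds for every $\theta\in\Theta$ with $\|\theta-\vartheta\|_\infty\le\alpha^{1/s}$.*

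*(i) If $\|u\|_{C^s}+\|L_\theta u\|_{C^s}\le1$, then $\|u-w\cdot\Phi\|_\infty\le\gamma\sqrt\alpha$ for some $w$ with $|w|\le\gamma$.*

*(ii) For any points $x_0,\dots,x_n$ and $G=(n+1)^{-1}(k_{\vartheta,\alpha}(x_i,x_j))_{i,j=0}^n$,*

$$
\sum_{i=0}^n\ell_\theta(x_i)^2\,[\mathcal N_\alpha(G)]_{ii}\le\gamma\alpha^{-p/2}.
$$

*Proof.* Put $\varepsilon=\sqrt\alpha$ and $h=\varepsilon^{1/s}$, so that $\|\theta-\vartheta\|_\infty\le h^2$. In this proof $D_j$, $R_\lambda$ and $F_\varepsilon$ refer to $\vartheta$. For each $j$ with $2^{-j}>h^2$ let

$$
\Phi_j=2^{j(q'-q)}1_{D_j}\,\ell_\vartheta^{-q}\,F_{\varepsilon2^{-jq'}} .
$$

This map is of type $(\gamma\varepsilon^{-p}2^{jpq'},\alpha)$.

On the remaining set $D_*$ we have $\ell_\vartheta\le h^2$. There we take the $N_*\le\gamma h^{-d}$ piecewise monomials of degree less than $s$ on a grid of side at most $h$, multiplied by $\sqrt{N_*}\,1_{D_*}$. They form a map $\Phi_*$ of type $(N_*,\alpha)$. Let $\Phi$ consist of $\Phi_*$ and all the $\Phi_j$.

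The matrix $G$ is block diagonal with respect to this partition. We have $\ell_\theta\le\gamma2^{-j}$ on the sets $D_j$ used, and $\ell_\theta\le\gamma h^2$ on $D_*$. By (3.2), the sum in (ii) is at most

$$
\gamma\varepsilon^{-p}\sum_j2^{j(pq'-2)}+\gamma h^{4-d}\le\gamma\varepsilon^{-p},
$$

because $pq'<2$ and $p\ge(d-1)/s$.

To prove (i), let $\mathcal M=L_\theta-L_\vartheta$. Its coefficients are bounded by $\gamma h^2$ uniformly and by $\gamma$ in $C^s$. By the inequality $\|v\|_{C^1}^2\le\gamma\|v\|_\infty\|v\|_{C^2}$, they are bounded by $\gamma h$ in $C^1$. Convolving $u$ at scale $h$ with a mollifier whose moments of orders $1,\dots,s$ vanish, we get $u_h$ with

$$
\|u-u_h\|_{C^2}\le\gamma h^{s-2},\qquad \|u_h\|_{C^{s+i}}\le\gamma h^{-i},\quad i=0,1,2 .
$$

By Leibniz' rule, $f=u-\lambda^{-1}L_\theta u+\lambda^{-1}\mathcal Mu_h$ satisfies $\|f\|_{C^s}\le\gamma$. By (2.3),

$$
\|u-R_\lambda f\|_\infty=\lambda^{-1}\|R_\lambda\mathcal M(u-u_h)\|_\infty\le\gamma\varepsilon .
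$$

Proposition 3.1 now gives vectors $w_j$ with $|w_j|\le\gamma2^{-j(q'-q)}$ and $|u-w_j\cdot\Phi_j|\le\gamma\varepsilon$ on $D_j$. Taylor's formula gives $w_*$ with $|w_*|\le\gamma$ and $|u-w_*\cdot\Phi_*|\le\gamma\varepsilon$ on $D_*$. Together they form the required vector $w$. □

Given $n\ge1$ pairs $(x_i,y_i)$, $i<n$, and a point $x$, put $x_n=x$ and form $G$ as in Proposition 3.2. Define

$$
A=Gg_\alpha(G),\qquad \hat K^{n,t}_{\vartheta,\alpha}\psi(x)=\psi(x)+\sum_{i<n}A_{ni}\big(\psi(y_i)-\psi(x_i)\big). \tag{3.7}
$$

This is the scheme of [13] for the kernel $k_{\vartheta,\alpha}$, applied to the increments of $\psi$, with $x$ added to the sample with response zero. The last device and the symmetry argument below are known from least squares prediction, see Forster and Warmuth [4].

**Proposition 3.3.** *Under Assumptions 2.1 and 2.3, if $\|\theta-\vartheta\|_\infty\le\alpha^{1/s}\le1$, then*

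$$
\mathbb E\|\hat K^{n,t}_{\vartheta,\alpha}\psi-K^t_\theta\psi\|^2_{L_{2,\mu}}\le\gamma\Big(\alpha\|\psi\|_{C^{s+2}}^2+\frac{\alpha^{-p/2}}n\|\psi\|_{C^1}^2\Big).
$$

*Proof.* Add an independent pair $(x_n,y_n)$. Let $\xi_i=\psi(y_i)-\psi(x_i)$, $u=K_\theta^t\psi-\psi$ and $\mathbf u=(u(x_i))_{i=0}^n$. Let $A^\circ$ be $A$ with its diagonal replaced by zeros. The pairs are exchangeable, so the left-hand side equals $(n+1)^{-1}\mathbb E|A^\circ\xi-\mathbf u|^2$. Write

$$
A^\circ\xi-\mathbf u=(A-I)\mathbf u+A^\circ(\xi-\mathbf u)-(A-A^\circ)\mathbf u .
$$

By (3.1), $\|I-A\|\le\gamma$ and $\|(I-A)G^{1/2}\|\le\gamma\sqrt\alpha$. The vector of values of $w\cdot\Phi$ has the form $\sqrt{n+1}\,G^{1/2}w'$ with $|w'|\le|w|$. Hence (2.2) and Proposition 3.2(i) give

$$
|(A-I)\mathbf u|^2\le\gamma(n+1)\alpha\|\psi\|^2_{C^{s+2}} .
$$

Given $x_0,\dots,x_n$, the $\xi_i$ are independent with means $u(x_i)$. So the conditional second moments of the other two terms sum to at most $\sum_i\mathbb E[\xi_i^2\mid x_i](A^2)_{ii}$. Since $A^2\preceq\gamma\mathcal N_\alpha(G)$ by (3.1), this is at most $\gamma\alpha^{-p/2}\|\psi\|_{C^1}^2$ by (2.5) and Proposition 3.2(ii). □

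It remains to choose $\vartheta$ and $\alpha$. A ball of $C^s(\mathcal X)$ has an $\eta$-net in the uniform norm with at most $\exp(\gamma\eta^{-d/s})$ elements for $0<\eta\le1$ [8]. So, by (2.1), we can fix $\alpha^{1/s}$-nets $\Theta_\alpha\subset\Theta$ with

$$
\log|\Theta_\alpha|\le\gamma\alpha^{-d/s^2}\le\gamma\alpha^{-p/2}. \tag{3.8}
$$

Given $\delta\in(0,1)$, let $N_\delta=\lceil\log_2(2/\delta)\rceil$ and $n=\lfloor m/(2N_\delta)\rfloor$. If $n=0$, put $\hat K^{m,t}=0$. Otherwise split the data into $N_\delta$ blocks of $n$ pairs and a validation set of at least $m/2$ pairs. As in multilevel operator learning [6], the regularization parameter depends on the frequency:

$$
\alpha_\kappa=\big(n\langle\kappa\rangle^{2s+2}\big)^{-2/(2+p)} .
$$

For each $|\kappa|\le m$, compute the functions $\hat K^{n,t}_{\vartheta,\alpha_\kappa}e_\kappa$ for all blocks and all $\vartheta\in\Theta_{\alpha_\kappa}$, and truncate their values to $[-\sqrt2,\sqrt2]$. Among these candidates $v$, let $\hat u_\kappa$ minimize $\sum(v(x_i)-e_\kappa(y_i))^2$ over the validation set. Our approximation is the linear operator

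$$
\hat K^{m,t}\psi=\sum_{|\kappa|\le m}\psi_\kappa\hat u_\kappa . \tag{3.9}
$$

It uses $s$ and $B$, but neither $\theta$ nor $\mu$.

## 4 Main result

**Theorem 4.1.** *Let Assumptions 2.1–2.3 hold, and let $g_\alpha$ satisfy (3.1). For all $m\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\|K^t-\hat K^{m,t}\|_{H\to L_{2,\mu}}\le\|K^t-\hat K^{m,t}\|_{HS(H,L_{2,\mu})}\le\gamma\Big(\frac{\log(2/\delta)}m\Big)^{1/(2+p)} .
$$

*The exponent is the number $\varkappa$ from (1.1) if $s\ne d-1$. It can be taken arbitrarily close to $\varkappa$ if $s=d-1$.*

*Proof.* Write $\|\cdot\|$ for the norm of $L_{2,\mu}$, and put $w_\kappa=\langle\kappa\rangle^{-2d-2}$. By Assumption 2.2 and $|K^te_\kappa|\le\sqrt2$, we have $\|K^t\|_{HS}\le\gamma$, which settles the case $n=0$. For $n\ge1$ the same facts give

$$
\|K^t-\hat K^{m,t}\|_{HS}^2\le\gamma\sum_{|\kappa|\le m}w_\kappa\|\hat u_\kappa-K^te_\kappa\|^2+\frac\gamma m . \tag{4.1}
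$$

By the choice of $\alpha_\kappa$ and by (2.1),

$$
\alpha_\kappa\langle\kappa\rangle^{2s+4}=\frac{\alpha_\kappa^{-p/2}\langle\kappa\rangle^2}{n}=n^{-2/(2+p)}\langle\kappa\rangle^{2+a},\qquad \sum_\kappa w_\kappa\langle\kappa\rangle^{2+a}<\infty. \tag{4.2}
$$

Let $v_{\kappa,j}$ be the candidate built from block $j$ and an element of $\Theta_{\alpha_\kappa}$ nearest to $\theta$. Truncation does not increase its error. By Proposition 3.3 and (4.2), the independent variables

$$
Y_j=\sum_{|\kappa|\le m}w_\kappa\|v_{\kappa,j}-K^te_\kappa\|^2
$$

have expectations at most $\gamma n^{-2/(2+p)}$. By Markov's inequality, with probability at least $1-2^{-N_\delta}\ge1-\delta/2$,

$$
\min_jY_j\le2\gamma n^{-2/(2+p)}. \tag{4.3}
$$

Now condition on the blocks. For a candidate $v$ and a validation pair $(x,y)$, the variable

$$
(v(x)-e_\kappa(y))^2-(K^te_\kappa(x)-e_\kappa(y))^2
$$

is bounded by 8 in modulus. Its mean is $\|v-K^te_\kappa\|^2$, and its variance is at most 32 times its mean.

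Apply Bernstein's inequality and a union bound over the candidates, allowing failure probability $c\delta w_\kappa$ at frequency $\kappa$. By (3.8), with probability at least $1-\delta/2$, every validation average differs from its mean by at most $\frac12\|v-K^te_\kappa\|^2+r_\kappa$, where

$$
r_\kappa=\frac\gamma m\Big(\alpha_\kappa^{-p/2}+\log\frac{2\langle\kappa\rangle}\delta\Big).
$$

On this event $\|\hat u_\kappa-K^te_\kappa\|^2\le3\|v_{\kappa,j}-K^te_\kappa\|^2+4r_\kappa$ for all $\kappa$ and $j$. By (4.2) and $\log(2/\delta)/m\le\gamma/n$, we have $\sum w_\kappa r_\kappa\le\gamma n^{-2/(2+p)}$. The theorem follows from (4.1), (4.3) and $n\ge m/(4N_\delta)$. □

For the lower bound, let $\mu$ be Lebesgue measure and $\psi_0(x)=\sin2\pi x^1$, where $x^1$ is the first coordinate. We need a process that is deterministic in a small cube and still has a regular transition law.

**Proposition 4.1.** *There are an open cube $Q$ and a pair $\theta_0=(b_0,\sigma_0)$, with $C^\infty$ entries of $C^s$-norm at most $B/2$, such that the following holds for $K_0=K^t_{\theta_0}$.*

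*(i) The measure $\mu$ is invariant. On $Q$ the drift $b_0$ is constant and $\sigma_0=0$.*

*(ii) The function $u_0=K_0\psi_0$ depends only on $x^1$, and $|\partial_1u_0|\ge c$ on $Q$.*

*(iii) $\|K_0\partial_2f\|_{L_{2,\mu}}\le\gamma\|f\|_{L_{2,\mu}}$ for all smooth $f$.*

*(iv) The pair $(x_0,y_0)$ has a density $\pi$ with $\sqrt\pi\in W_2^1(\mathcal X\times\mathcal X)$.*

*Proof.* Let $v=B/4$. On the circle choose a closed arc $S$ of length $\min\{vt,1\}/4$ and a smooth function $\varsigma\ge0$ with zero set $S$. The operators $\mathcal A_\pm f=\pm vf'+(\varsigma^2f')'$ generate mutually adjoint Markov semigroups $P_\pm^r$, which therefore preserve Lebesgue measure.

Let $\theta_0$ describe $d$ independent copies of the process generated by $\mathcal A_+$. If $\varsigma$ is multiplied by a factor tending to zero, then $u_0$ tends uniformly to $\sin2\pi(x^1+vt)$. So for a small factor the norm bound holds and $u_0$ is not constant on $S$. This gives (i) and (ii) with a cube $Q\subset S^d$.

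We next use Bernstein's method of gradient estimates to prove that, for smooth $f$,

$$
|(P^t_\pm f)'|^2\le\gamma P^t_\pm f^2. \tag{4.4}
$$

It suffices to treat the sign $+$, since the other case follows by replacing $v$ with $-v$. Choose a smooth periodic $\zeta$ with $|\zeta|\le t/3$ and $\zeta'=1/v$ near $S$. Choose a smooth $\chi_0$ equal to 0 on $(-\infty,t/3]$ and to 1 on $[2t/3,\infty)$.

Put $w(r,x)=\chi_0(r+\zeta(x))$ and $\mathcal D=\partial_r-\mathcal A_+$. Then $w(0,\cdot)=0$ and $w(t,\cdot)=1$. Since $(\partial_r-v\partial_x)w$ vanishes near $S$, we have $|\mathcal Dw|\le\gamma\varsigma$.

Let $u=P_+^rf$ and $V=wu'$. From $\mathcal Du'=(\varsigma^2)'u''+(\varsigma^2)''u'$ and $wu''=V'-w'u'$ we obtain

$$
\mathcal DV^2=\big(4\varsigma\varsigma'V-4\varsigma^2w'u'\big)(V'-w'u')+2(\varsigma^2)''V^2+2Vu'\mathcal Dw-2\varsigma^2V'^2 .
$$

By Young's inequality this is at most $\gamma_1(V^2+\varsigma^2u'^2)$ for a constant $\gamma_1$. Also $\mathcal Du^2=-2\varsigma^2u'^2$. Hence $Y=V^2+\gamma_1u^2$ satisfies $\mathcal DY\le\gamma_1Y$, and $e^{-\gamma_1r}P_+^{t-r}Y(r,\cdot)$ is nonincreasing in $r$. Comparing $r=t$ with $r=0$ proves (4.4).

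By Jensen's inequality in the other coordinates, $|\nabla K_0f|^2\le\gamma K_0f^2$, and the same holds for the adjoint $K_0^*$. Duality gives (iii).

Let $\mathsf P$ be the law of $(x_0,y_0)$, and let $f(x,y)$ be smooth. The gradient of $x\mapsto[K_0f(x,\cdot)](x)$ has integral zero. Therefore

$$
\Big|\int\nabla_xf\,d\mathsf P\Big|=\Big|\int[\nabla K_0f(x,\cdot)](x)\,dx\Big|\le\gamma\|f\|_{L_2(\mathsf P)} .
$$

The estimate for $K_0^*$ gives the same bound for $\nabla_yf$. Thus the distributional gradient of $\mathsf P$ is $\xi\mathsf P$ for some $\xi\in L_2(\mathsf P)$. A measure whose gradient is a finite measure has a density, which we call $\pi$. Then $\nabla\pi=\xi\pi$, so $\nabla\sqrt{\pi+\eta}$ is bounded in $L_2$ as $\eta\downarrow0$. This proves (iv). □

**Theorem 4.2.** *Let $\mu$ be Lebesgue measure and $\psi_0\in H$. For all sufficiently large $m$ and every estimator $\tilde K$ based on the data of Assumption 2.3, there is $\theta\in\Theta$ for which $\mu$ is invariant and*

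$$
\mathbb P\big(\|K^t_\theta-\tilde K\|_{H\to L_{2,\mu}}\ge c\,m^{-\varkappa}\big)\ge\frac17 .
$$

*Proof.* Suppose that pairs $\theta_\omega\in\Theta$, $\omega\in\{0,1\}^N$, with Koopman operators $K_\omega$, have two properties.

(a) If $\omega,\omega'$ differ in one place, the corresponding laws of one data pair have squared Hellinger distance $\int(\sqrt{d\mathsf P_\omega}-\sqrt{d\mathsf P_{\omega'}})^2\le1/(4m)$.

(b) If they differ in at least $N/8$ places, then $\|K_\omega\psi_0-K_{\omega'}\psi_0\|_{L_{2,\mu}}\ge2\varepsilon$.

By (a), the laws of the whole sample for neighboring $\omega$ are within $1/2$ in total variation. Assouad's lemma [17, Theorem 2.12] then says that every estimator $\hat\omega$ makes, for some $\omega$, at least $N/4$ errors in expectation. So it makes at least $N/8$ errors with probability at least $1/7$.

Take $\hat\omega$ minimizing $\|\tilde K\psi_0-K_{\hat\omega}\psi_0\|_{L_{2,\mu}}$. On that event (b) gives $\|\tilde K\psi_0-K_\omega\psi_0\|_{L_{2,\mu}}\ge\varepsilon$. It therefore suffices to construct one such family for each exponent in (1.1). Below, $\chi$ is a nonzero smooth function supported in the open unit cube of the relevant dimension, and $\eta>0$ is a small constant.

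*First family.* Write $x=(x^1,x')$ and let $h=m^{-1/(2s+d-1)}$. Take $N\asymp h^{1-d}$ disjoint cubes of side $h$, with corners $z_i$, in the variable $x'$. Put

$$
\beta_\omega(x')=\eta h^s\sum_i\omega_i\chi\Big(\frac{x'-z_i}h\Big),\qquad b=(\beta_\omega,0,\dots,0),\qquad \sigma=\operatorname{diag}(B,0,\dots,0).
$$

These pairs lie in $\Theta$ for small $\eta$ and preserve $\mu$. Given $x$, we have $y'=x'$, and $y^1$ is normal modulo one, with mean $x^1+t\beta_\omega(x')$ and variance $B^2t$. The squared Hellinger distance between neighbors is at most $\gamma\eta^2h^{2s+d-1}$, which gives (a). The formula

$$
K_\omega\psi_0=e^{-2\pi^2B^2t}\sin2\pi\big(x^1+t\beta_\omega(x')\big)
$$

gives (b) with $\varepsilon=ch^s$.

*Second family.* Let $h=m^{-1/(2s+d+2)}$. Place $2N\asymp h^{-d}$ disjoint cubes $Q_i$ of side $h$, with corners $z_i$, in the cube $Q$ of Proposition 4.1. Put $\Omega_i=(Q_i\times\mathcal X)\cup(\mathcal X\times Q_i)$. Every point lies in at most two sets $\Omega_i$, so by (iv) we can retain $N$ cubes with

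$$
\int_{\Omega_i}|\nabla\sqrt\pi|^2\le\gamma h^d. \tag{4.5}
$$

Define

$$
\varphi_\omega=\eta h^{s+2}\sum_i\omega_i\chi\Big(\frac{x-z_i}h\Big),\qquad V_\omega=(\partial_2\varphi_\omega,-\partial_1\varphi_\omega,0,\dots,0).
$$

The time-one map $\Psi_\omega$ of the divergence-free field $V_\omega$ preserves $\mu$. On a cube with $\omega_i=1$ it is a rescaled copy of the flow of a fixed field at time $\eta h^s$. Hence

$$
\|\Psi_\omega^{\pm1}-\mathrm{id}\|_{C^{s+1}}\le\gamma\eta,\qquad \Psi_\omega^{\pm1}=\mathrm{id}\pm V_\omega+O(h^{2s+1}). \tag{4.6}
$$

Let $X$ solve the equation with coefficients $\theta_0$. Since $\sigma_0=0$ on $Q$, Itô's formula shows that $\Psi_\omega(X_r)$ has diffusion coefficient $\sigma_0$. Its drift is $(D\Psi_\omega\,b_0)\circ\Psi_\omega^{-1}$ on $Q$ and $b_0$ elsewhere. By (4.6), this defines $\theta_\omega\in\Theta$ for small $\eta$. The measure $\mu$ is invariant, and a data pair has density $\pi(\Psi_\omega^{-1}x,\Psi_\omega^{-1}y)$.

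If $\omega,\omega'$ differ only in place $i$, the two densities are related by a volume-preserving flow on $\mathcal X\times\mathcal X$. This flow has speed at most $\gamma\eta h^{s+1}$ and fixes the complement of $\Omega_i$. The map $(\Psi_\omega,\Psi_\omega)$ commutes with it and can be removed by a change of variables. Integrating $\nabla\sqrt\pi$ along the flow and using (4.5), we bound the squared Hellinger distance by $\gamma\eta^2h^{2s+2+d}$. This gives (a).

Finally, $K_\omega\psi_0=[K_0(\psi_0\circ\Psi_\omega)]\circ\Psi_\omega^{-1}$, and (4.6) yields

$$
\psi_0\circ\Psi_\omega-\psi_0=\partial_2(\varphi_\omega\partial_1\psi_0)+O(h^{2s+1}).
$$

By (iii), the image of this difference under $K_0$ is $O(h^{s+2})$ in $L_{2,\mu}$. Expanding $u_0\circ\Psi_\omega^{-1}$ by (4.6), we get

$$
K_\omega\psi_0=u_0-\partial_1u_0\,\partial_2\varphi_\omega+O(h^{s+2})\quad\text{in }L_{2,\mu},
$$

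uniformly in $\omega$. By (ii), property (b) holds with $\varepsilon=ch^{s+1}$ for large $m$. □

**Remark 4.1.** To compare with earlier work, take $H=W_2^s$ with $s\ge d+1$. The chain rule and the Cauchy–Schwarz inequality give $|\partial^\beta K^t\psi|^2\le\gamma\sum_{|\beta'|\le s}K^t|\partial^{\beta'}\psi|^2$ for $|\beta|\le s$. Also $\int K^tf\,dx\le\gamma\int f\,dx$ for $f\ge0$, because $L^*1$ is bounded. Hence $K^tH\subset H$, and for invariant $\mu$ the result of [13] applies with exponent $1/4$.

The statistical term in [9, Theorem 2] has exponent $s/(2s+d)$ here. No stronger source condition of that type holds on all of $\Theta$, which contains the case $K^t=I$. Theorem 4.1 gives $(s+1)/(2s+d+2)$. For $d=2$ and $s=3$ the three exponents are $1/4$, $3/8$ and $2/5$. There is no conflict with the lower bounds in [9, 11], since the conditional laws there need not come from an SDE.

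**Remark 4.2.** The improvement cannot be obtained by a finer analysis of the estimator in [13]. For any kernel, any $g_\alpha$ and any a priori choice of $\alpha$, that estimator has the form $\tilde K\psi=\sum_i\psi(y_i)w_i$, with functions $w_i$ depending only on $x_0,\dots,x_{m-1}$.

Let $H=W_2^s$ with $s\ge d+1$, let $\mu$ be Lebesgue measure, and condition on the $x_i$. Let $\varepsilon>0$ be the operator norm error for $\theta=0$. If $\varepsilon\le1/2$, there are $N\ge c\varepsilon^{-d/s}$ indices with $\varepsilon\langle\kappa\rangle^s\le1/2$, and each satisfies $\sum_ie_\kappa(x_i)\langle w_i,e_\kappa\rangle\ge1/2$. Summing and using the Cauchy–Schwarz and Bessel inequalities gives $\sum_i\|w_i\|^2_{L_{2,\mu}}\ge N/(8m)$.

For $\theta=(0,BI)$ the conditional variance of $\psi_0(y_i)$ is at least $c$, so the mean square error is at least $cN/m$. The two mean square errors therefore sum to at least $c\min\{1,\varepsilon^2+\varepsilon^{-d/s}/m\}\ge c\,m^{-2s/(2s+d)}$. Thus no estimator of this form has a root mean square exponent above $s/(2s+d)$ on $\Theta$.

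**Remark 4.3.** Theorem 4.1 also covers a bounded set in $\mathbb R^d$ that is invariant under an SDE with $C^s(\mathbb R^d)$ coefficients. Here $H$ may be the restriction of any RKHS embedded in $W_2^{d+1}(\mathbb R^d)$, for example a Gaussian one. One rescales the set into the unit cube, extends observables with minimal norm, and multiplies coefficients and observables by a cut-off equal to one near the set.

Unlike [13], we do not treat merely Lipschitz coefficients or arbitrary bounded kernels. Our results concern statistical accuracy only, since the nets in (3.8) are exponentially large. An efficient implementation, the cases $s=1,2$, and the exact order for $s=d-1$ are left open.
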